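\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\F_q}
\newcommand{\Fn}{\F_{q^n}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_{q}}
\newcommand{\gbb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_{q^2}}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tr}{Tr}
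\DeclareMathOperator{\Nm}{N}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\colsp}{colsp}

\title{Alternating rank-metric codes and simple subspace designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which subspaces support the minimum weight codewords of an alternating rank-metric code that meets the Singleton-like bound. For the linear Delsarte--Goethals codes of odd order $n$ we describe these subspaces explicitly. This gives a nontrivial $2$-$(n,k,\lambda)_q$ subspace design without repeated blocks for every prime power $q$, every odd $n$ and every $k$ coprime to $n$ with $3\le k\le n-3$. For $k=3$ the parameters are those of the designs of Thomas and Suzuki. We also obtain designs for some even values of $n$, including $n=2k$ for every $k\ge4$.
\end{abstract}
\maketitle

\section{Introduction}

The size of a code of $n\times n$ alternating matrices with minimum rank distance $2d$ is limited by the Singleton-like bound of Delsarte and Goethals \cite{DG}. Abiad, Alfarano and Ravagnani \cite{AAR} studied this bound through the spectrum of the alternating forms graph. They also compared it with the bound given by the anticodes $\Alt_n(U)$, which consist of the alternating matrices whose column space lies in a fixed subspace $U$, and found the latter to be weaker.

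This gap suggests a question. If $\dim U<2d$, then $\Alt_n(U)$ contains no nonzero word of a linear code of minimum distance $2d$. \emph{For which subspaces $U$ of dimension $2d$ does it contain one, when the code meets the Singleton-like bound?} For unrestricted matrices the corresponding question has a short answer: every subspace of the critical dimension supports a word of a Gabidulin code; see \cite{BR}. For alternating matrices the dimensions of the intersections with $\Alt_n(U)$ were studied by Byrne, Longobardi and Trombetti \cite{BLT}, who showed that they are not always determined by the parameters.

In this note we answer the question for the linear Delsarte--Goethals codes, where $n$ is odd. Identify $\Fq^n$ with $\Fn$. Then $U$ supports a codeword precisely when its orthogonal complement agrees with the image of its subspace polynomial, up to a scalar and a prescribed power of the Frobenius map. When $\gcd(n,d)=1$, these subspaces form a simple subspace design. More precisely, for every prime power $q$, every odd $n$ and every $k$ with $3\le k\le n-3$ and $\gcd(n,k)=1$, we obtain a nontrivial simple $2$-$(n,k,\lambda)_q$ design with
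\begin{equation}\label{eq:lambda}
\lambda=\frac{q^{k^*}-1}{q-1}\gbb{\lfloor n/2\rfloor-1}{\lfloor k/2\rfloor-1},
\end{equation}
where $k^*$ is the largest odd integer not exceeding $k$ (Theorem \ref{thm:odd}). The design uses less than a fraction $q^{-(k-2)(n-k-2)/2}$ of all $k$-dimensional subspaces. For even $n$ and $4\le k\le n-4$, we obtain nontrivial simple designs when $n=2k$, and when $k$ is even and $k(k-1)$ is coprime to $n-1$ (Theorem \ref{thm:even}).

Few infinite families of simple subspace designs of strength at least two have been constructed; see the list in \cite[Section 1.2]{BR}. Thomas \cite{T} found $2$-$(n,3,7)_2$ designs for $n\ge 7$ coprime to $6$, and Suzuki \cite{S92} extended them to all $q$. Their parameters are the case $k=3$ of Eq.~\eqref{eq:lambda}. The designs of Itoh \cite{I} also have $k=3$. A construction of Kiermaier and Laue \cite{KL}, which we use for even $n$, turns a $2$-$(7,3,\lambda)_q$ design into a design with $(n,k)=(8,4)$. Families with unbounded $k$ are known for $q\in\{2,3,5\}$, by recursion from large sets found by computer \cite{BKKL,KLW}. Further constructions are available if repeated blocks are allowed \cite{RS,WZW}. The existence theorems of \cite{FLV,KSS} cover every strength, but they are probabilistic and need $n$ to be large compared with $k$. Apart from $(n,k)=(8,4)$, we know of no earlier explicit construction of nontrivial simple $2$-designs with $4\le k\le n-4$ that works for all $q$. For $n=2k+1\ge 9$ and general $q$, even their existence appears to be new.

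Our counting argument follows the idea of Assmus and Mattson \cite{AM}, which Byrne and Ravagnani \cite{BR} adapted to the rank metric. Their theorem does not apply to the codes considered here (Remark \ref{rem:BR}), and we use the eigenvalues of the alternating forms graph instead. The count alone allows repeated blocks. To exclude them we use the fact that a linearized polynomial with the largest possible kernel is determined by that kernel up to a scalar.

Section \ref{sec:prelim} collects the background. In Section \ref{sec:kernels} we count codewords with a prescribed $2$-dimensional subspace in their kernel. In Section \ref{sec:simple} we describe the blocks and prove the main theorems. Section \ref{sec:conclusion} discusses the cases that remain.

\section{Preliminaries}\label{sec:prelim}

Let $q$ be a prime power. We write $[a]=(q^a-1)/(q-1)$, and we use Gaussian binomial coefficients in base $q$ and in base $q^2$, with the convention that $\gb{a}{b}=0$ for $0\le a<b$. A subspace of dimension $k$ over $\Fq$ is called a $k$-subspace. The standard basis of $\Fq^n$ is $e_1,\dots,e_n$, and $O$ is the zero matrix.

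\subsection{Alternating Rank-Metric Codes}

Let $\Alt_n(\Fq)$ be the space of $n\times n$ matrices $X$ over $\Fq$ with $X^\top=-X$ and zero diagonal. Such a matrix has even rank and satisfies $\ker X=\colsp(X)^\perp$, so kernels and column spaces carry the same information. We put $\rho(X)=\rk(X)/2$.

Let $n=2m+1$ and $1\le d\le m$. If $\mC\subseteq\Alt_n(\Fq)$ satisfies $\rk(X-X')\ge2d$ for all distinct $X,X'\in\mC$, then the Singleton-like bound \cite[Theorem 4]{DG} reads
$$|\mC|\le q^{n(m-d+1)}.$$

\begin{definition}
If equality holds, we call $\mC$ an \textbf{alternating MRD code} of minimum distance $2d$. It need not be linear.
\end{definition}

\subsection{Eigenvalues of the Alternating Forms Graph}

In the \textbf{alternating forms graph}, two matrices of $\Alt_n(\Fq)$ are adjacent when their difference has rank $2$. Fix a nontrivial additive character $\psi$ of $\Fq$. For $X,Y\in\Alt_n(\Fq)$ and $\mC\subseteq\Alt_n(\Fq)$, put
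$$\langle X,Y\rangle=\psi\Big(\sum_{i<j}X_{ij}Y_{ij}\Big),\qquad \widehat{\mC}(Y)=\sum_{X\in\mC}\langle X,Y\rangle.$$
The functions $\langle X,\cdot\,\rangle$ are eigenvectors of all distance matrices of the graph. The eigenvalues are determined by the following identity.

\begin{theorem}[{\cite[Eq.~(29)]{DG}; see also \cite[Eq.~(3.4)]{Sch}}]\label{thm:identity}
Let $n=2m+1\ge3$ and $0\le r\le m$. For every $X\in\Alt_n(\Fq)$,
$$q^{nr}\gbb{m-\rho(X)}{r}=\sum_{Y\in\Alt_n(\Fq)}\gbb{m-\rho(Y)}{m-r}\langle X,Y\rangle.$$
\end{theorem}

The coefficient of $\langle X,Y\rangle$ is positive if $\rho(Y)\le r$ and is zero otherwise.

\subsection{Subspace Designs}

\begin{definition}
Let $\lambda\ge 1$. A $t$-$(n,k,\lambda)_q$ \textbf{design} is a multiset of $k$-subspaces of an $n$-dimensional space over $\Fq$, called \textbf{blocks}, such that every $t$-subspace lies in exactly $\lambda$ blocks. It is \textbf{simple} if no block is repeated. The \textbf{density} of a simple design $\mD$ is $|\mD|/\gb{n}{k}$, and $\mD$ is \textbf{nontrivial} if its density is less than $1$.
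\end{definition}

\begin{lemma}[{\cite[Lemmas 4.1 and 4.2]{S90}; see also \cite[Section 2]{KL}}]\label{lem:design}
Let $2\le k\le n-2$, and let $\mD$ be a simple $2$-$(n,k,\lambda)_q$ design of density $\delta$.
\begin{enumerate}
\item For $s\in\{0,1,2\}$, every $s$-subspace lies in $\delta\gb{n-s}{k-s}$ blocks. In particular,
\begin{equation}\label{eq:blocks}
|\mD|=\lambda\,\frac{(q^n-1)(q^{n-1}-1)}{(q^k-1)(q^{k-1}-1)}.
\end{equation}
\item The orthogonal complements of the blocks with respect to a nondegenerate bilinear form are the blocks of a simple $2$-design of density $\delta$.
\end{enumerate}
\end{lemma}

\subsection{Linearized Polynomials}

We refer to \cite{O} and \cite[Section 3.4]{LN} for background. Let $\Tr$ and $\Nm$ be the trace and the norm from $\Fn$ to $\Fq$. Orthogonal complements in $\Fn$ are taken with respect to the form $\Tr(xy)$. Every $\Fq$-linear map $L\colon\Fn\to\Fn$ has a unique expression $L(x)=\sum_{i=0}^{n-1}a_ix^{q^i}$ with $a_i\in\Fn$. Its \textbf{adjoint} is the map
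$$L^*(x)=\sum_{i=0}^{n-1}(a_ix)^{q^{n-i}}.$$
We have $\Tr(L(x)y)=\Tr(xL^*(y))$, and hence $\ker L^*=(\im L)^\perp$.

The \textbf{subspace polynomial} of a $k$-subspace $B\subseteq\Fn$ is $P_B(x)=\prod_{b\in B}(x-b)$. It has the form $x^{q^k}+p_{k-1}x^{q^{k-1}}+\dots+p_0x$ with $p_0\ne0$. We write
$$B^\sharp=P_B(\Fn),$$
which is an $(n-k)$-subspace. We also write $B^{q^h}=\{b^{q^h}:b\in B\}$, where $h$ is read modulo $n$. The next facts are classical.

\begin{lemma}\label{lem:sharp}
Let $B\subseteq\Fn$ be a $k$-subspace and let $c\in\Fn^*$.
\begin{enumerate}
\item We have $(cB)^\sharp=c^{q^k}B^\sharp$, $(B^q)^\sharp=(B^\sharp)^q$ and $(B^\sharp)^\sharp=B$.
\item If $n$ and $k$ are odd, then $\Nm(p_0)=-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two equalities follow from $P_{cB}(cx)=c^{q^k}P_B(x)$ and $P_{B^q}(x^q)=P_B(x)^q$. The polynomial $P_{B^\sharp}\circ P_B$ is monic of degree $q^n$ and vanishes on $\Fn$, so it equals $x^{q^n}-x$. The latter commutes with $P_B$ under composition. Hence $P_B\circ P_{B^\sharp}\circ P_B=(x^{q^n}-x)\circ P_B$, and therefore $P_B\circ P_{B^\sharp}=x^{q^n}-x$. Thus $(B^\sharp)^\sharp\subseteq B$, and the two spaces have the same dimension.

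For the second part, $p_0$ is the product of the nonzero elements of $B$. The nonzero elements of a $1$-subspace $\Fq b$ have product $-b^{q-1}$. So $p_0=(-1)^{[k]}u^{q-1}$ for some $u\in\Fn^*$. Since $[k]$ and $n$ are odd, the norm of this element is $-1$.
\end{proof}

\section{Eigenvalues and the kernels of codewords}\label{sec:kernels}

In this section $n=2m+1$, and $\mC\subseteq\Alt_n(\Fq)$ is an alternating MRD code of minimum distance $2d$. We start from the equality case of the Singleton-like bound. It is due to Delsarte and Goethals \cite{DG}, and we include the short proof.

\begin{lemma}\label{lem:equality}
We have $\widehat{\mC}(Y)=0$ whenever $1\le\rho(Y)\le m-d+1$.
\end{lemma}

\begin{proof}
Put $r=m-d+1$. Apply Theorem \ref{thm:identity} to $X-X'$ and sum over all $X,X'\in\mC$. On the left only the pairs with $X=X'$ contribute, because $m-\rho(X-X')<r$ for the others. Therefore
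$$q^{nr}|\mC|\gbb{m}{r}=\sum_{Y}\gbb{m-\rho(Y)}{m-r}\big|\widehat{\mC}(Y)\big|^2.$$
As $|\mC|=q^{nr}$, the term $Y=O$ already equals the left-hand side. The remaining terms are nonnegative, so they vanish.
\end{proof}

Let $\mC'\subseteq\Alt_{n-2}(\Fq)$ be obtained by taking the codewords whose last two rows are zero and deleting their last two rows and columns.

\begin{lemma}\label{lem:short}
Let $d\le m-1$. Then $|\mC'|=q^{n(m-d-1)+3}$, and $\widehat{\mC'}(Y)=0$ for all $Y\in\Alt_{n-2}(\Fq)$ with $1\le\rho(Y)\le m-d-1$.
\end{lemma}

\begin{proof}
Let $\mK$ be the space of matrices in $\Alt_n(\Fq)$ whose upper left $(n-2)\times(n-2)$ block is zero. It has dimension $2n-3$, and its elements have rank at most $4$. The sum $\sum_{Z\in\mK}\langle X,Z\rangle$ equals $q^{2n-3}$ if the last two rows of $X$ are zero, and it equals $0$ otherwise. Extending $Y$ by two zero rows and columns, we get
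$$q^{2n-3}\,\widehat{\mC'}(Y)=\sum_{Z\in\mK}\widehat{\mC}(Y+Z).$$
Suppose that $\rho(Y)\le m-d-1$. Then $\rho(Y+Z)\le m-d+1$ for all $Z\in\mK$, and $Y+Z=O$ only if $Y=Z=O$. By Lemma \ref{lem:equality}, the right-hand side is $|\mC|$ for $Y=O$ and is $0$ otherwise.
\end{proof}

\begin{theorem}\label{thm:count}
Let $1\le d\le m-1$ and suppose that $O\in\mC$. For every $2$-subspace $T\subseteq\Fq^n$, the number of codewords $X\in\mC$ with $\rk(X)=2d$ and $T\subseteq\ker X$ is
$$(q^{n-2d}-1)\gbb{m-1}{d}.$$
\end{theorem}

\begin{proof}
For $G\in\GL_n(\Fq)$, the map $X\mapsto G^\top XG$ preserves ranks, sends $\mC$ to an alternating MRD code, and replaces $\ker X$ by $G^{-1}\ker X$. So we may assume that $T$ is spanned by $e_{n-1}$ and $e_n$. The required number is then the number $N$ of matrices of rank $2d$ in $\mC'$.

Put $r=m-d-1$. Apply Theorem \ref{thm:identity} in $\Alt_{n-2}(\Fq)$ and sum over $\mC'$. By Lemma \ref{lem:short}, only $Y=O$ contributes on the right, so
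$$q^{(n-2)r}\sum_{X\in\mC'}\gbb{m-1-\rho(X)}{r}=\gbb{m-1}{d}\,q^{nr+3}.$$
Each nonzero $X\in\mC'$ has $\rho(X)\ge d$. The summand on the left is $\gbb{m-1}{d}$ for $X=O$, is $1$ for $\rho(X)=d$, and is $0$ for $\rho(X)>d$. Hence
$$\gbb{m-1}{d}+N=q^{2r+3}\gbb{m-1}{d}.$$
Since $2r+3=n-2d$, the theorem follows.
\end{proof}

\begin{remark}\label{rem:BR}
To obtain a $2$-design from \cite[Theorem 18]{BR}, the dual of a linear code $\mC$ in the space of all $n\times n$ matrices would have to contain at most $2d-2$ different ranks in $\{1,\dots,n-2\}$. Here that dual contains every symmetric matrix, so all ranks occur.
\end{remark}

\section{Simple subspace designs}\label{sec:simple}

Theorem \ref{thm:count} counts codewords, and different codewords may have the same kernel. We now determine when this happens for the codes of Delsarte and Goethals. In the first three subsections, $n=2m+1$ is odd.

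\subsection{Delsarte--Goethals Codes}

For $1\le d\le m$, consider the spaces of linear maps
$$\mG_d=\Big\{\sum_{i=d}^{n-d}a_ix^{q^i}:a_i\in\Fn\Big\},\qquad \mA_d=\{L\in\mG_d:L^*=-L\}.$$
The space $\mG_d$ is closed under taking adjoints.

\begin{lemma}\label{lem:gab}
Let $k=n-2d$. The kernel of a nonzero element of $\mG_d$ has dimension at most $k$. If $B$ is a $k$-subspace, then the elements of $\mG_d$ that vanish on $B$ are the maps $x\mapsto cP_B(x)^{q^d}$ with $c\in\Fn$.
\end{lemma}

\begin{proof}
The elements of $\mG_d$ are the maps $x\mapsto P(x)^{q^d}$, where $P$ is a linearized polynomial of degree at most $q^k$. A nonzero such $P$ has at most $q^k$ roots. If it vanishes on $B$, then it is a scalar multiple of $P_B$.
\end{proof}

Comparing coefficients shows that $\mA_d$ consists of the $q^{n(m-d+1)}$ maps
$$L(x)=\sum_{i=d}^{m}\Big(a_ix^{q^i}-(a_ix)^{q^{n-i}}\Big),\qquad a_d,\dots,a_m\in\Fn.$$
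They satisfy $\Tr(xL(x))=0$ in every characteristic. After fixing a basis of $\Fn$, we identify $L$ with the Gram matrix of the alternating form $\Tr(xL(y))$, which has the same kernel. By Lemma \ref{lem:gab}, $\mA_d$ is a linear alternating MRD code of minimum distance $2d$. This is the code of \cite[Theorem 7]{DG}.

\begin{proposition}\label{prop:mult}
Let $L\in\mA_d$ have rank $2d$, let $B=\ker L$, and let $K$ be the subfield $\{c\in\Fn:cB\subseteq B\}$. The codewords of $\mA_d$ with kernel $B$ are the maps $cL$ with $c\in K^*$. In particular, if $\gcd(n,n-2d)=1$, then there are exactly $q-1$ of them.
\end{proposition}

\begin{proof}
Put $k=n-2d$ and $K=\F_{q^g}$. Since $B$ is a vector space over $K$, the integer $g$ divides both $n$ and $k$. As $n$ is odd, $g$ also divides $d$.

By Lemma \ref{lem:gab}, every codeword with kernel $B$ has the form $cL$ with $c\in\Fn^*$. The adjoint of $cL$ is $x\mapsto-L(cx)$. Hence $cL\in\mA_d$ if and only if
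\begin{equation}\label{eq:commute}
L(cx)=cL(x)\qquad\text{for all }x\in\Fn.
\end{equation}
If Eq.~\eqref{eq:commute} holds, then $cB\subseteq B$. Conversely, let $c\in K^*$. Then $cB=B$, so $P_B(cx)=c^{q^k}P_B(x)$. Lemma \ref{lem:gab} now gives $L(cx)=c^{q^{k+d}}L(x)=cL(x)$, because $g$ divides $k+d$. Finally, $\gcd(n,k)=1$ forces $g=1$.
\end{proof}

\subsection{Description of the Blocks}

The kernels and the images of the minimum weight codewords admit a common description that does not mention the code.

\begin{definition}\label{def:D}
Let $1\le k\le n-1$, and let $h$ be the solution of $2h\equiv-k\pmod n$. We denote by $\mD_{n,k}$ the set of $k$-subspaces $B\subseteq\Fn$ such that
$$B^\perp=c\,(B^\sharp)^{q^h}\qquad\text{for some }c\in\Fn^*.$$
\end{definition}

\begin{lemma}\label{lem:dual}
We have $\mD_{n,n-k}=\{B^\perp:B\in\mD_{n,k}\}$.
\end{lemma}

\begin{proof}
Let $B\in\mD_{n,k}$. By Lemma \ref{lem:sharp}, $(B^\perp)^\sharp$ is a scalar multiple of $B^{q^h}$. So $(B^\perp)^\perp=B$ is a scalar multiple of $((B^\perp)^\sharp)^{q^{-h}}$. Since $-2h\equiv-(n-k)\pmod n$, this says that $B^\perp\in\mD_{n,n-k}$. Exchanging $k$ and $n-k$ gives the other inclusion.
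\end{proof}

\begin{proposition}\label{prop:blocks}
Let $1\le d\le m$. The set of kernels of the codewords of rank $2d$ in $\mA_d$ is $\mD_{n,n-2d}$, and the set of their images is $\mD_{n,2d}$.
\end{proposition}

\begin{proof}
Every $L\in\mA_d$ satisfies $\im L=(\ker L)^\perp$. By Lemma \ref{lem:dual}, it is therefore enough to treat the kernels. Put $k=n-2d$, so that $h=d$ in Definition \ref{def:D}.

Suppose that $L\in\mA_d$ has a kernel $B$ of dimension $k$. By Lemma \ref{lem:gab} we have $L(x)=cP_B(x)^{q^d}$ with $c\ne0$. Hence $B^\perp=\im L=c(B^\sharp)^{q^d}$, and $B\in\mD_{n,k}$.

Conversely, let $B$ be a $k$-subspace with $B^\perp=c(B^\sharp)^{q^d}$, and put
$$L(x)=cP_B(x)^{q^d}=\sum_{i=d}^{n-d}a_ix^{q^i}.$$
The extreme coefficients $a_{n-d}=c$ and $a_d=cp_0^{q^d}$ are nonzero. We have $\ker L=B$ and $\im L=B^\perp$, so $\ker L^*=B$ as well. Since $L^*\in\mG_d$, Lemma \ref{lem:gab} gives $L^*=\gamma L$ for some $\gamma\in\Fn^*$. Comparing the extreme coefficients, we find
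\begin{equation}\label{eq:gamma}
a_d^{q^{n-d}}=\gamma a_{n-d},\qquad a_{n-d}^{q^d}=\gamma a_d.
\end{equation}
Raising the first equation to the power $q^d$ and substituting the second gives $\gamma^{q^d}=\gamma^{-1}$. Applying this relation $n$ times gives $\gamma=\gamma^{-1}$, because $n$ is odd. Thus $\gamma=\pm1$ and $\Nm(\gamma)=\gamma$. Taking norms in Eq.~\eqref{eq:gamma} and using Lemma \ref{lem:sharp}, we conclude that
$$\gamma=\Nm(a_d)/\Nm(a_{n-d})=\Nm(p_0)=-1.$$
Hence $L\in\mA_d$.
\end{proof}

\subsection{Odd Dimension}

We can now prove the main result.

\begin{theorem}\label{thm:odd}
Let $q$ be a prime power, let $n=2m+1$, and let $3\le k\le n-3$ with $\gcd(n,k)=1$. Put $j=\lfloor k/2\rfloor$, and let $k^*$ be the largest odd integer not exceeding $k$. Then $\mD_{n,k}$ is a simple $2$-$(n,k,\lambda)_q$ design, with
$$\lambda=[k^*]\gbb{m-1}{j-1}\qquad\text{and}\qquad|\mD_{n,k}|=[n]\gbb{m}{j}.$$
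Its density is less than $q^{-(k-2)(n-k-2)/2}$. In particular, it is nontrivial.
\end{theorem}

\begin{proof}
Suppose first that $k=2j+1$. Then $k=n-2d$ with $d=m-j$, and $2\le d\le m-1$. By Theorem \ref{thm:count}, every $2$-subspace lies in the kernel of exactly $(q^k-1)\gbb{m-1}{j-1}$ codewords of rank $2d$ in $\mA_d$. By Propositions \ref{prop:mult} and \ref{prop:blocks}, the map $L\mapsto\ker L$ sends the codewords of rank $2d$ onto $\mD_{n,k}$, and all its fibres have size $q-1$. So $\mD_{n,k}$ is a simple design with the stated value of $\lambda$. By Eq.~\eqref{eq:blocks},
$$|\mD_{n,k}|=[n]\,\frac{q^{2m}-1}{q^{2j}-1}\gbb{m-1}{j-1}=[n]\gbb{m}{j}.$$
To compute the density $\delta$, write
$$\gb{n-2}{k-2}=\prod_{i=1}^{2j-1}\frac{q^{2d+i}-1}{q^i-1}.$$
The factors with $i$ even have product $\gbb{m-1}{j-1}$. Therefore
$$\delta=\lambda\Big/\gb{n-2}{k-2}=\prod_{l=1}^{j}\frac{q^{2l+1}-1}{q^{2d+2l-1}-1}<q^{-j(2d-2)}=q^{-(k-1)(n-k-2)/2},$$
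which implies the stated bound.

Now suppose that $k=2j$. The first part applies to $n-k=2(m-j)+1$. By Lemmas \ref{lem:design} and \ref{lem:dual}, $\mD_{n,k}$ is a simple $2$-design with $[n]\gbb{m}{m-j}=[n]\gbb{m}{j}$ blocks, and it has the same density as $\mD_{n,n-k}$. The stated bound on the density is symmetric in $k$ and $n-k$. Finally, Eq.~\eqref{eq:blocks} gives
$$\lambda=[k-1]\,\frac{q^{2j}-1}{q^{2m}-1}\gbb{m}{j}=[k-1]\gbb{m-1}{j-1},$$
as claimed.
\end{proof}

\begin{remark}
By Lemma \ref{lem:sharp}, $\mD_{n,k}$ is invariant under the Frobenius map and under multiplication by $\Fn^*$. When $\gcd(n,k)=1$, the stabilizer of a block in $\Fn^*$ is $\Fq^*$. So the design of Theorem \ref{thm:odd} is the union of exactly $\gbb{m}{j}$ orbits of a Singer cycle.
\end{remark}

\begin{remark}\label{rem:gcd}
The coprimality condition in Proposition \ref{prop:mult} cannot be dropped. Let $k=n-2d$ and $g=\gcd(n,k)>1$. The code $\mA_{d/g}$ formed over the base field $\F_{q^g}$ is a subset of $\mA_d$. It contains a map whose kernel has dimension $k/g$ over $\F_{q^g}$. This follows from Theorem \ref{thm:count} if $k/g\ge3$, and from the evenness of the rank if $k=g$. That kernel belongs to $q^g-1$ codewords of $\mA_d$.
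\end{remark}

\subsection{Even Dimension}

For even $n$ and $d\ge2$, no linear code meets the Singleton-like bound of \cite{DG}; this follows from the theorem of Santonastaso \cite{Sa}. We can nevertheless reach even dimensions, because some pairs of the designs above have equal density. The next lemma is the construction of Kiermaier and Laue \cite[Theorem 14]{KL}, restated in terms of densities.

\begin{lemma}\label{lem:KL}
Let $3\le k\le n-3$. Let $\mD_1$ and $\mD_2$ be simple $2$-designs in $\Fq^{n-1}$ with block dimensions $k-1$ and $k$, both of density $\delta$. Let $\pi\colon\Fq^n\to\Fq^{n-1}$ be a surjective linear map. Then the $k$-subspaces $B\subseteq\Fq^n$ with $\pi(B)\in\mD_1\cup\mD_2$ form a simple $2$-design of density $\delta$.
\end{lemma}

\begin{proof}
Fix a $2$-subspace $T\subseteq\Fq^n$, and let $W\supseteq\pi(T)$ be a subspace of $\Fq^{n-1}$. We count the $k$-subspaces $B\supseteq T$ with $\pi(B)=W$. If $\dim W=k-1$, there is exactly one. If $\dim W=k$, there are none when $\ker\pi\subseteq T$, and there are $q^{k-2}$ otherwise. For fixed $T$ the count thus depends only on $\dim W$. By Lemma \ref{lem:design}, in each of the two dimensions a fraction $\delta$ of the subspaces $W\supseteq\pi(T)$ are blocks. Hence a fraction $\delta$ of the $k$-subspaces containing $T$ are selected.
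\end{proof}

\begin{theorem}\label{thm:even}
Let $q$ be a prime power, let $n$ be even, and let $4\le k\le n-4$. Applied to $\mD_{n-1,k-1}$ and $\mD_{n-1,k}$, Lemma \ref{lem:KL} gives a nontrivial simple $2$-$(n,k,\lambda)_q$ design in the following cases.
\begin{enumerate}
\item The dimension $k$ is even and $\gcd(n-1,k(k-1))=1$. Here $\lambda=[k-1]\gbb{n/2-1}{k/2-1}$.
\item The dimension $k$ is odd and $n=2k$. Here $\lambda=[n-2]\gbb{k-2}{(k-3)/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $k-1$ and $k$ are coprime to $n-1$ and lie between $3$ and $n-4$. So Theorem \ref{thm:odd} applies to both designs, and their densities are less than $1$. We check that the densities agree. In the second case this follows from Lemma \ref{lem:dual}. In the first case write $n-1=2m+1$ and $k=2j$. Then
$$\frac{|\mD_{n-1,k}|}{|\mD_{n-1,k-1}|}=\gbb{m}{j}\Big/\gbb{m}{j-1}=\frac{q^{n-k}-1}{q^k-1}=\gb{n-1}{k}\Big/\gb{n-1}{k-1}.$$
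So Lemma \ref{lem:KL} applies. If every $2$-subspace lies in $\lambda'$ blocks of $\mD_{n-1,k}$, then the new design has
$$\lambda=\lambda'\,\gb{n-2}{k-2}\Big/\gb{n-3}{k-2}=\lambda'\,\frac{q^{n-2}-1}{q^{n-k}-1}.$$
Substituting the value of $\lambda'$ from Theorem \ref{thm:odd} gives the two formulas.
\end{proof}

\begin{corollary}\label{cor:all}
For every prime power $q$, a nontrivial simple $2$-$(n,k,\lambda)_q$ design exists for some $\lambda$ in each of the following cases:
\begin{enumerate}
\item $n$ is prime and $3\le k\le n-3$;
\item $k\ge4$ and $n\in\{2k,2k+1\}$;
\item $k\ge4$ is a power of $2$, and $n\ge k+3$ is odd.
\end{enumerate}
\end{corollary}

\begin{proof}
For $n=2k$ use Theorem \ref{thm:even}, noting that $2k-1$ is coprime to $k(k-1)$. In all other cases $n$ is odd and coprime to $k$, so Theorem \ref{thm:odd} applies.
\end{proof}

Table \ref{tab:small} lists some small cases.

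\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|r|c}
$(n,k)$ & $\lambda$ & $\lambda$ for $q=2$ & density for $q=2$\\ \hline
$(9,4)$ & $[3]\gbb{3}{1}$ & $147$ & $7/127$\\
$(10,5)$ & $[8]\gbb{3}{1}$ & $5355$ & $7/127$\\
$(11,4)$ & $[3]\gbb{4}{1}$ & $595$ & $1/73$\\
$(12,4)$ & $[3]\gbb{5}{1}$ & $2387$ & $1/73$\\
$(11,5)$ & $[5]\gbb{4}{1}$ & $2635$ & $31/9271$\\
$(12,6)$ & $[5]\gbb{5}{2}$ & $179707$ & $31/9271$
\end{tabular}
\medskip
\caption{Simple $2$-$(n,k,\lambda)_q$ designs that exist for every $q$.}\label{tab:small}
\end{table}

\section{Concluding remarks}\label{sec:conclusion}

For prime $n$, Corollary \ref{cor:all} determines all block dimensions of nontrivial simple $2$-designs over every finite field. Indeed, a simple $2$-design with $k\in\{2,n\}$ is trivial by definition, and one with $k=n-2$ is trivial by Lemma \ref{lem:design}. One with $k=n-1$ is also a $1$-design, and it is trivial because the incidence matrix of points and hyperplanes is invertible.

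For composite $n$ the picture is incomplete. When $n$ is odd and $\gcd(n,k)>1$, the only repeated kernels, after identifying $\Fq$-multiples of a codeword, are those that are linear over a larger subfield (Proposition \ref{prop:mult} and Remark \ref{rem:gcd}). Theorem \ref{thm:count} applies to every alternating MRD code of odd order that contains $O$, so another code might give simple designs with these parameters. We also do not treat odd $k$ in even dimension $n\ne2k$, or even $k$ in even dimension with $\gcd(n-1,k(k-1))>1$.

Finally, none of the designs of Theorem \ref{thm:odd} has strength $3$. That would require $q^{n-2}-1$ to divide $\lambda(q^{k-2}-1)$. The latter number divides a product of factors $q^i-1$ with $1\le i\le n-3$. Since $n-2$ is odd and at least $5$, Zsigmondy's theorem \cite{Z} provides a prime that divides $q^{n-2}-1$ and none of these factors.

\end{document}
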